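# WHAT $N$ POINTS CAN KNOW IN HIGH DIMENSION: A LOCAL RANK DICHOTOMY FOR FRÉCHET GRADIENTS AND THE SHARP RATE ON SPHERES

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing a law by $N$ nodes perturbs the gradient of its Fréchet functional. We determine when well-placed nodes can make this error smaller than the Monte Carlo order $N^{-1/2}$, for every law and uniformly in the dimension. On classical symmetric spaces, with the law, the nodes and the decision points in a ball of fixed small radius, this is possible if and only if the rank stays bounded. In bounded rank, equal-weight rules reach $N^{-3/4}$ up to logarithms, and on real Grassmannians no positive rule has a better exponent. In unbounded rank, in particular on the positive definite cones, the optimal order is $N^{-1/2}$, even with signed weights of bounded total mass. On spheres we remove the restriction to a ball: for arbitrary laws on $\mathbb S^d$, the optimal worst-case gradient error of positive rules is $\min\{\sqrt d/N,\,N^{-3/4}\}$ for all $d$ and $N$, up to powers of $\log N$. On whole real projective spaces, positive rules have no dimension-free rate at all.

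## 1 Introduction

Mean directions, mean subspaces and mean covariances minimize a Fréchet functional
$$f(x)=\tfrac12\int d(x,y)^2\,\mathrm dP(y)$$
on a sphere, a Grassmannian or the positive definite cone. An optimizer works with a rule $Q$ of $N$ nodes in place of $P$. Anonymous (2027) asks whether the advantage of quasi-Monte Carlo rules persists on such spaces. That paper organizes the question around the *field*, the error of the sampled gradient. It finds that the cut locus weakens discrepancy bounds for the field, and that on a fixed sphere, for smooth densities, designs nearly attain a floor of order $1/N$.

Its constants depend on the dimension and on the regularity of the law. In learning problems the dimension can exceed $N$, and the law is often an empirical measure. We therefore ask: *on which spaces can $N$ nodes beat Monte Carlo, whatever the law and whatever the dimension?*

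The three model spaces give different answers, and the cut locus does not explain the difference. The sphere has a singular field integrand, yet every law on every sphere admits a rule with field of order $N^{-3/4}$, up to logarithms. The positive definite cone has no cut locus and an analytic loss, yet some laws in a small ball make Monte Carlo optimal among rules in that ball. The local invariant that separates the two is the rank (Section 3). The cut locus enters in the global problem, where it leaves the exponent unchanged on spheres and destroys it on real projective spaces (Section 4). Table 1 collects the rates.

Table 1: **The smallest field of $N$ positive nodes**, in the worst case over laws and dimensions. A dagger means up to powers of $\log N$.

| spaces | domain | order |
|---|---|---|
| any classical family of bounded rank | small ball | at most $N^{-3/4}$ † |
| real Grassmannians of a fixed rank, and their duals | small ball | $N^{-3/4}$ † |
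| positive definite cones; any classical family of unbounded rank | small ball | $N^{-1/2}$ |
| spheres | whole space | $N^{-3/4}$ † |
| real projective spaces | whole space | $1$ |

**Relation to prior work.** The field, the floor and the link between the spherical loss and chordal distance come from Anonymous (2027). The closest dimension-dependent results concern function values in flat space. For kernel density estimates, Phillips & Tai (2018) obtain subsets of size $\widetilde O(\sqrt d/\varepsilon)$ and show that subsets need size $\Omega(\min\{\sqrt d/\varepsilon,\varepsilon^{-2}\})$; see also Karnin & Liberty (2019) and Bozzai & Rothvoss (2023). For the geometric median, sizes $\widetilde O(\sqrt d/\varepsilon)$ and $\widetilde O(\varepsilon^{-2})$ are due to Huang et al. (2023) and Cohen-Addad et al. (2021). The dimension-free bounds in these papers have the Monte Carlo order.

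We use their method of repeated halving, with signs obtained from a factorization norm (Banaszczyk, 1998; Matoušek et al., 2020). Other ingredients have precedents too. Sohler & Woodruff (2018) reduce dimension while recording the distance to a subspace, Guédon & Rudelson (2007) use the kind of chaining we need, and ridge leverage scores appear in kernel quadrature (Bach, 2017). Free nodes are optimized by Mak & Joseph (2018). What we add is the rank obstruction, a correction that moves the surviving nodes within the curved space, its extension through the cut locus, and the matching lower bounds.

## 2 The smallest field of $N$ nodes

**Setting.** A rule is a measure $Q=\sum_{i\le N}w_i\delta_{y_i}$. It is *positive* if $w_i\ge0$ and $\sum w_i=1$. Equal-weight rules may repeat nodes. The potential and the field of $Q$ are
$$\Phi(x)=\tfrac12\int d(x,y)^2\,\mathrm d(Q-P)(y),\qquad e(x)=-\int\operatorname{Log}_xy\,\mathrm d(Q-P)(y).$$
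We put $\operatorname{Log}_xy=0$ on the cut locus; no lower bound depends on this convention. Throughout, $N\ge2$, and $c,C$ are positive absolute constants unless stated otherwise.

**Definition 2.1** (minimax field)**.** For a subset $S$ of the manifold,
$$\mathcal E_N(S)=\sup_P\ \inf_Q\ \sup_{x\in S}\|e(x)\|,$$
where $P$ ranges over Borel probability measures on $S$ and $Q$ over positive rules with at most $N$ nodes in $S$.

The supremum over $x$ is what reuse of a rule requires. It bounds the true gradient at every stationary point of the sampled objective in $S$, also after any regularizer has been added to both objectives.

**Classical spaces.** By a *classical space* we mean one of the following:

- the noncompact symmetric space of a semisimple group among $SL_m(\mathbb F)$ with $\mathbb F=\mathbb R,\mathbb C,\mathbb H$, $SO(p,q)$, $SU(p,q)$, $Sp(p,q)$, $Sp_{2m}(\mathbb R)$, $Sp_{2m}(\mathbb C)$, $SO_m(\mathbb C)$, $SO^*(2m)$;
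- its simply connected compact dual;
- a cone $\mathcal P_m$ of positive definite matrices with the affine-invariant metric.

The rank is the largest dimension of a totally geodesic flat. The cone $\mathcal P_m$ has rank $m$.

In the defining complex representation, the tangent space at a base point $o$ is a real vector space $\mathfrak p$ of Hermitian matrices. We normalize the metric to be the Frobenius norm, and let $B$ be the closed ball of radius $1/100$ about $o$. For $x=\operatorname{Exp}_oX$ and $y=\operatorname{Exp}_oY$ in $B$, parallel transport to $o$ takes $\operatorname{Log}_xy$ to
$$G(X,Y)=\omega^{-1}\log\big(e^{-\omega X/2}e^{\omega Y}e^{-\omega X/2}\big),\tag{1}$$
with $\omega=1$ in the noncompact case and $\omega=i$ in the compact case. We need two facts that can be read off the list (Helgason, 1978, Ch. X).

**(F1)** With finitely many exceptions in each rank $p$, the space has *Grassmann type*: $\mathfrak p$ consists of the matrices $\left(\begin{smallmatrix}0&y\\y^*&0\end{smallmatrix}\right)$ with $y\in\mathbb F^{p\times q}$, $q\ge p$.

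**(F2)** In rank $p$ and in a suitable orthonormal basis, $\mathfrak p$ contains $X\oplus(\pm X)\oplus\dots\oplus0$ for every real symmetric traceless $p\times p$ matrix $X$. There are at most four nonzero blocks, with fixed signs.

For groups preserving a form, (F2) is the action of $SL_p(\mathbb R)$ on two dual isotropic subspaces.

**Nodes must move.** Suppose the dimension is at least $2N$, and let $P$ be uniform on $2N$ orthogonal vectors of length $1/100$ in $\mathfrak p$. Since $G(0,Y)=Y$, every rule supported in $\operatorname{supp}P$ has $\|e(o)\|\ge1/(200\sqrt N)$. Selecting and reweighting data therefore cannot beat Monte Carlo uniformly in the dimension.

## 3 A dichotomy in the rank

**Theorem 3.1** (rank dichotomy; Appendices B and D.2)**.** *Let $B$ be the ball above in a classical space of rank $p$.*

*(a) Always, $\mathcal E_N(B)\le CN^{-1/2}$.*

*(b) There is $C_p$, depending only on $p$, with $\mathcal E_N(B)\le C_p(\log N)^{C_p}N^{-3/4}$. Equal weights suffice here and in (a).*

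*(c) Let $W\ge1$ and $p\ge CN\log(2W)$. There is a law on $B$ for which every signed rule with $N$ nodes in $B$ and $\sum|w_i|\le W$ satisfies*
$$\sup_{x\in B}\|e(x)\|\ge\frac{c}{\sqrt{N\log(2W)}}.$$
*In the noncompact case the nodes may lie in any fixed ball about $o$, with $c,C$ depending on its radius.*

*(d) For real Grassmann type, compact or not, with $q\ge CpN$, one has $\mathcal E_N(B)\ge c(\log N)^{-C}N^{-3/4}$.*

**Corollary 3.2.** *A family of classical spaces satisfies $\sup\mathcal E_N(B)=o(N^{-1/2})$ if and only if its ranks are bounded.*

This follows from (b), and from (c) with $W=1$.

**Why three quarters.** To halve $n$ points, split the tangent directions into $R$ principal ones and the rest. A good choice of signs handles the principal directions at cost $\sqrt R$. Expand the integrand in the other directions. The linear term is too large to be balanced by signs, but small displacements of the surviving points cancel it. The quadratic remainder costs $\sqrt{n/R}$. At $R=\sqrt n$ the total is $n^{1/4}$, which is $n^{-3/4}$ after normalization.

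**Why rank.** Move the decision point along a matrix of bounded rank. The contribution of one node changes by a matrix with rapidly decaying singular values, so the response of $N$ nodes is close to a matrix of rank $O(N)$. In a space of large rank, curvature lets a law respond with a multiple of $K^{-1}I_K$, where $K$ is a large multiple of $N$. That matrix is at distance of order $N^{-1/2}$ from every response the nodes can give.

## 4 Through the cut locus

On the whole sphere the integrand changes direction discontinuously at the antipode, and a law may have structure at arbitrarily many scales there. The dimension-free exponent is nevertheless the same.

**Theorem 4.1** (spheres; Appendices C and D.3)**.** *For all $d\ge1$ and $N\ge2$,*
$$\frac{c}{(\log N)^{C}}\min\Big\{\frac{\sqrt d}{N},N^{-3/4}\Big\}\le\mathcal E_N(\mathbb S^d)\le C(\log N)^{C}\min\Big\{\frac{\sqrt d}{N},N^{-3/4}\Big\}.$$
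*The upper bound is attained with equal weights.*

In fixed dimension, every law thus meets the floor $1/N$ up to logarithms, with no smoothness assumption. The worst case grows like $\sqrt d$ until $d\approx\sqrt N$, and then stops growing.

**Proposition 4.2** (projective spaces; Appendix D.4)**.** *If $d\ge N+1$, then $\mathcal E_N(\mathbb{RP}^d)\ge0.4$.*

Here $\mathbb{RP}^d=\mathbb S^d/\{\pm1\}$ is locally isometric to the sphere, but its cut loci are hypersurfaces, and one of them can contain all the nodes.

## 5 Discussion

For Fréchet gradients in a small ball of a classical space, bounded rank is exactly the condition for a dimension-free gain over Monte Carlo. Analyticity and the absence of a cut locus do not suffice.

Our rules depend on the law, and we prove their existence without bounding the cost of finding them. The logarithms have not been optimized. We have not determined the transition between fixed rank and rank of order $N$. The local exponent $3/4$ is proved optimal for real Grassmann type only.

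## How the appendix is organized

Appendix A contains the tools for halving. Appendix B proves Theorem 3.1(a)–(c), and Appendix C proves the upper bound on spheres. Appendix D proves the remaining lower bounds.

We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ or $a=\widetilde O(b)$ for $|a|\le C(\log n)^Cb$. In Appendix B.2 the constants may depend on $p$. In Appendix D, $N$ replaces $n$. We put
$$\eta=n^{1/4},$$
and assume $n$ large, since the halving statements are trivial for bounded $n$. The letter $\gamma$ denotes a standard Gaussian vector.

## A Halving with moving nodes

### A.1 Choosing signs

A family of vectors $A_\alpha=(A_{\alpha j})_j$, with at most $n^C$ coordinates, is *tame* if
$$A_{\alpha j}=\langle p_\alpha,q_j\rangle,\qquad|q_j|\le1,\quad|p_\alpha|\lessapprox1$$
in some Euclidean space. Boundedly many sums, unions and concatenations preserve tameness. So does replacing the coordinates by fixed linear combinations of them whose coefficients have $\ell^1$ norm $\lessapprox1$.

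Let $\epsilon$ be a vector of at most $n$ signs. A quantity $F(\epsilon)$ is *controlled by* $t$ if
$$|F(\epsilon)|\lessapprox t+\Big\|\sum_j\epsilon_jx_j\Big\|_*$$
for some vectors $|x_j|\lesssim1$ and some seminorm with $\mathbb E\|\gamma\|_*\lessapprox t$.

**Lemma A.1.** *If boundedly many quantities $F_i$ are controlled by numbers $t_i$, one sign vector satisfies $|F_i|\lessapprox t_i$ for all $i$.*

*Proof.* Banaszczyk (1998) proves that vectors of norm at most $1/5$ have a signed sum in any given closed convex set of Gaussian measure at least $1/2$. Take the direct sum of the spaces, rescale, and use Markov's inequality to choose the convex set. □

**Lemma A.2.** *(a) If a tame family $A$ has a $C/n$-net in $\ell^\infty$ of size $e^M$, $M\ge1$, then $\sup_\alpha|\langle A_\alpha,\epsilon\rangle|$ is controlled by $\sqrt M$.*

*(b) Suppose that a family $H$ contains $0$ and that, for a tame family $T$,*
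$$\|H_\alpha-H_{\alpha'}\|_2\lessapprox\eta\|T_\alpha-T_{\alpha'}\|_\infty+n^{-1/2}.$$
*Then $\sup_\alpha|\langle H_\alpha,\epsilon\rangle|$ is controlled by $\eta$.*

*Proof.* (a) Take $x_j=q_j$ and the seminorm $\max|\langle p_\alpha,\cdot\rangle|$ over the net.

(b) Take the standard basis for $x_j$. The dual Sudakov inequality covers the Euclidean unit ball by $\exp(C(\mathbb E\|\gamma\|_*/\delta)^2)$ balls of radius $\delta$ in a seminorm (Ledoux & Talagrand, 1991, §3.3). Hence $T$ has $2^{-l}$-nets in $\ell^\infty$ of logarithmic size $\lessapprox4^l$. Chain along these nets until $2^l\approx\sqrt n$. Each level contributes $\lessapprox(\eta2^{-l}+n^{-1/2})2^l\lesssim\eta$ to $\mathbb E\sup|\langle H_\alpha,\gamma\rangle|$. The final remainder contributes $\lessapprox\eta n^{-1/2}\mathbb E|\gamma|\le\eta$. □

### A.2 Cancelling the linear term

In the next two lemmas there are $O(n)$ indices $j$, divided into groups of bounded size. There is one sign per group, and $\epsilon_j$ is the sign of the group of $j$. The vectors $h_j$ satisfy
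$$|h_j|\lesssim1,\qquad\Big\|\sum_jh_jh_j^\top\Big\|_{\rm op}\lesssim\eta^2.\tag{2}$$

**Lemma A.3** (correction)**.** *Let $A,A'$ be tame, let $\beta_j\in[0,1]$, and let each $O_j$ be a set of boundedly many unit vectors. After adding three controlled quantities to Lemma A.1, one can find $s_j\in\operatorname{span}\{h_l\}$ with*
$$|s_j|\lessapprox\frac{\beta_j|h_j|}{\eta},\qquad|\langle u,s_j\rangle|\lessapprox\frac{|h_j|}{\eta^2}\quad(u\in O_j),\qquad\Big\|\sum_js_js_j^\top\Big\|_{\rm op}\lessapprox1,\tag{3}$$
*and, for all $\alpha$,*
$$\Big|\sum_j\beta_jA_{\alpha j}(\epsilon_jh_j+s_j)\Big|\lessapprox\eta,\qquad\Big|\sum_j\epsilon_jA'_{\alpha j}s_j\Big|\lessapprox\eta.\tag{4}$$

*Proof.* Let $q_j,q'_j$ factor $A,A'$. Put $b_j=h_j/|h_j|$, or $0$ if $h_j=0$, and
$$u_j=\beta_j|h_j|q_j,\qquad S=\eta^2I+\sum_ju_ju_j^\top,\qquad t_j=S^{-1/2}u_j.$$
Then $|t_j|\le\beta_j|h_j|/\eta$ and $\sum t_jt_j^\top\preceq I$. Define
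$$X=\sum_j\epsilon_jb_jt_j^\top,\qquad Y=\sum_j\epsilon_j|h_j|t_jq_j'^\top.$$

For matrices of size $O(n)$, Tropp (2015, Thm. 4.1.1) gives
$$\mathbb E\Big\|\sum\gamma_jM_j\Big\|_{\rm op}\lesssim\sqrt{\log n}\,\max\Big\{\Big\|\sum M_jM_j^\top\Big\|_{\rm op},\Big\|\sum M_j^\top M_j\Big\|_{\rm op}\Big\}^{1/2}.$$
Grouping changes the right side by at most a constant factor. By (2), $\|\sum|t_j|^2b_jb_j^\top\|_{\rm op}\lesssim1$. Also $\sum|t_j|^2\lesssim\eta^2$. Thus $\|X\|_{\rm op}$ is controlled by $1$ and $\|Y\|_{\rm op}$ by $\eta$. Moreover,
$$\langle u,Xt_j\rangle=\eta^{-2}\Big\langle\eta\,u\otimes t_j,\ \sum_l\epsilon_l\,\eta\,b_l\otimes t_l\Big\rangle,$$
and each of the tensors $\eta\,u\otimes t_j$ and $\eta\,b_l\otimes t_l$ has bounded norm. So the maximum of these $O(n)$ numbers in absolute value is controlled by $\eta^{-2}$.

Set $s_j=-|h_j|Xt_j$. This gives (3). The identities
$$\sum_j\beta_j(\epsilon_jh_j+s_j)q_j^\top=XS^{1/2}-XS^{-1/2}(S-\eta^2I)=\eta^2XS^{-1/2},\qquad\sum_j\epsilon_js_jq_j'^\top=-XY$$
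give (4). □

**Lemma A.4** (restoring lengths)**.** *Suppose the $h_j$ in each group are orthogonal. Let $s_j$ satisfy (3) with $\beta_j=1$ and with $O_j$ the directions of the vectors in the group of $j$. There are $\tilde h_j\in\operatorname{span}\{h_l,s_l\}$, orthogonal in each group, with $|\tilde h_j|=|h_j|$ and, for every unit vector $w$,*
$$\sum_j\langle w,\tilde h_j-h_j\rangle^2\lessapprox1,\qquad\sum_j|\langle w,\tilde h_j-h_j-s_j\rangle|\lessapprox\eta.\tag{5}$$

*Proof.* Zero vectors stay zero. In each group, the vectors $(h_j+s_j)/|h_j|$ have Gram matrix $I+\widetilde O(\eta^{-2})$. Apply Gram–Schmidt in decreasing order of $|h_j|$ and restore the lengths. This ordering gives
$$\tilde h_j=h_j+s_j+\sum_{l\le j}\kappa_{jl}(h_l+s_l),\qquad|\kappa_{jl}|\lessapprox\eta^{-2},$$
with the sum taken within the group. Now (5) follows from (2), (3) and Cauchy–Schwarz. □

We also use one Taylor estimate. Let $\Psi(\theta,\xi)$ have bounded derivatives up to order three on a bounded product of convex sets, the second containing $0$. Put $\Theta(\theta,\xi)=\Psi(\theta,\xi)-\Psi(\theta,0)-\nabla_\xi\Psi(\theta,0)\xi$. The integral form of the remainder gives
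$$|\Theta(\theta,\xi)-\Theta(\tilde\theta,\tilde\xi)|\lesssim(|\xi|+|\tilde\xi|)\,(|\theta-\tilde\theta|+|\xi-\tilde\xi|).\tag{6}$$

### A.3 From halving to rules

**Lemma A.5.** *Let a uniformly bounded class of functions $g$ on $S$ be tame on every list of $n$ points, with uniform constants. Let $a(n)$ be $n^{1/4}$ or a constant at least $1$. Suppose that for all $y_1,\dots,y_n\in S$ there are $\tilde y_1,\dots,\tilde y_m\in S$ with*
$$|2m-n|\lessapprox1,\qquad\sup_g\Big|2\sum g(\tilde y_i)-\sum g(y_i)\Big|\lessapprox a(n).\tag{7}$$
*Then every law on $S$ has an equal-weight $N$-node rule with $\sup_g|(Q-P)g|\le C(\log N)^Ca(N)/N$.*

*Proof.* For even $n$, adding or deleting $\widetilde O(1)$ points makes $m=n/2$. By symmetrization and tameness, $n$ independent samples have expected uniform error $\lessapprox n^{-1/2}$. Start with $n=2^lN$ samples, $l$ large, and halve $l$ times. The errors $\widetilde O(a(n)/n)$ sum to the stated bound. □

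## B The rank dichotomy: proofs

### B.1 The word expansion and part (a)

Expand (1) in noncommuting words, $G(X,Y)=\sum_wc_ww(X,Y)$. The majorant $-\log(2-e^{2t})$ converges at $t=1/3$, so $\sum_{|w|=l}|c_w|\lesssim3^l$. Consider the tests
$$g_{X,U}(Y)=\operatorname{Re}\operatorname{tr}\big(UG(X,Y)\big),\qquad\|X\|,\|U\|,\|Y\|\le\tfrac1{100}.$$
Their largest integration error is $\sup_B\|e\|/100$.

**Lemma B.1.** *There is a factorization $g_{X,U}(Y)=\langle p_{X,U},q(Y)\rangle$ in a Hilbert space, with both norms bounded by an absolute constant. The same holds for the derivative of $g_{X,U}$ in a fixed unit direction.*

*Proof.* Words without $Y$ are constant in $Y$. Any other word can be written cyclically as
$$\operatorname{tr}(Uw)=\operatorname{tr}(U_1Y^{k_1}\cdots U_mY^{k_m}),$$
where each $U_i$ is a nonempty product of $U$ and $X$. This pairs $U_1\otimes\dots\otimes U_m$ with a fixed rearrangement of the entries of $Y^{k_1}\otimes\dots\otimes Y^{k_m}$. Each tensor has Frobenius norm at most $100^{-l}$, where $l$ is its number of letters. Rescale the two bounds to be equal and take the direct sum with weights $|c_w|^{1/2}$. A derivative replaces one $Y$ by a fixed matrix, which we include among the factors of the $U_i$. □

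The mean of $N$ independent copies of $q(Y)$ has mean squared error $O(1/N)$. This proves (a).

### B.2 Bounded rank: part (b)

By Lemma A.5 it suffices to prove (7) with $a(n)=\eta$. For the finitely many exceptions in (F1), the tests depend in a Lipschitz way on boundedly many parameters. Apply Lemmas A.1 and A.2(a) to the tests and the constant function, and keep the points with sign $+1$.

Consider now Grassmann type. Regard $y\in\mathbb F^{p\times q}$ as $k=p\dim_{\mathbb R}\mathbb F$ real rows $y^a\in\mathbb R^q$. Adding zero columns does not change (1), so we may enlarge $q$ when describing tests.

*Step 1 (the subspace).* Let $V$ be spanned by the leading $\lceil\sqrt n\rceil$ eigenvectors of $\sum_{i,a}y_i^a(y_i^a)^\top$, or let it be the span of all rows if that is smaller. Primes and double primes denote projections onto $V$ and $V^\perp$. A singular value decomposition gives
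$$(y_i^a)''=\sum_{j\in J_i}o_{aj}h_j,$$
where $(o_{aj})$ is a $k\times k$ orthogonal matrix and the $h_j$ in the group $J_i$ are orthogonal. The trace of the covariance is $O(n)$, so (2) holds.

*Step 2 (expansion of a test).* For $\alpha=(X,U)$, choose orthonormal $w_1,\dots,w_{2k}\perp V$ whose span contains the $V^\perp$-parts of the rows of $X$ and $U$. Replace each $w_l$ in these rows by a new coordinate vector $e_l$, orthogonal to all the data. Call the resulting test $\bar g$. It depends in a Lipschitz way on $O(\sqrt n)$ bounded parameters.

The trace of a word in the block matrices of (F1) is zero or a sum of two traces of products of $p\times p$ matrices $z\tilde z^*$. Here $z,\tilde z$ are among the upper blocks of $X,U,Y$. By B.1, $g$ is therefore an analytic function of these $p\times p$ matrices, convergent when their operator norms are below $1/9$. This function does not depend on $q$.

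Put $\xi=(\langle y^a,w_l\rangle)_{a,l}$. Let $\theta$ list the inner products among the rows of $y$ and of the reduced test, together with the $e_l$-coordinates of the reduced test. The inner products for $g$ differ from those for $\bar g$ only by terms bilinear in $\xi$ and those coordinates. Hence
$$g(y)=\Psi(\theta,\xi),\qquad\bar g(y)=\Psi(\theta,0),$$
for a function $\Psi$ to which (6) applies.

Moving a row of $y$ along $e_l$ changes the Gram matrix of $y$ only to second order. So $\partial_{\xi_{al}}\Psi(\theta,0)$ is the derivative of $\bar g$ in that direction. By Lemma B.1,
$$g(y_i)=\bar g(y_i)+\sum_l\sum_{j\in J_i}A^l_{\alpha j}\langle w_l,h_j\rangle+H_{\alpha i},\qquad H_{\alpha i}=\Theta(\theta_i,\xi_i),$$
with tame families $A^l$.

*Step 3 (signs).* Lemma A.2(a) controls $\sup|\sum\epsilon_i\bar g(y_i)|$ by $\eta$, and $\sum\epsilon_i$ by $1$. The coordinates of $(\theta_i,\xi_i)$ are tame, and $\sum_i|\xi_i|^2\lesssim\eta^2$ by (2). Thus (6) and Lemma A.2(b) control $\sup|\sum\epsilon_iH_{\alpha i}|$ by $\eta$.

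Apply Lemma A.3 with $\beta_j=1$, with $A=A'$ the union of the $A^l$, and with $O_j$ as in Lemma A.4. Lemma A.1 provides signs for all these conditions together.

*Step 4 (moves).* Let $\tilde y_i$ have rows $(y_i^a)'+\sum_jo_{aj}\tilde h_j$, with $\tilde h_j$ from Lemma A.4. These rows lie in the span of the original data. They have the same projections onto $V$ and the same Gram matrix as the rows of $y_i$. Hence $\tilde y_i\in B$, and $\theta_i$ is unchanged. Keep the points with $\epsilon_i=1$.

By (5) and (6), the moves change the remainders $\Theta$ by $\widetilde O(\eta)$ in total. By (5), replacing $\tilde h_j-h_j$ by $s_j$ in the linear terms also costs $\widetilde O(\eta)$. Therefore
$$\sum_i\big[(1+\epsilon_i)g(\tilde y_i)-g(y_i)\big]=\sum_i\epsilon_i\big(\bar g(y_i)+H_{\alpha i}\big)+\sum_l\Big\langle w_l,\sum_jA^l_{\alpha j}(\epsilon_jh_j+s_j+\epsilon_js_j)\Big\rangle+\widetilde O(\eta).$$
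Step 3 and (4) bound the right side by $\widetilde O(\eta)$. □

### B.3 Unbounded rank: part (c)

Let $L=\lceil C\log(2W)\rceil$ and $K=32LN$, and assume $p\ge K+2$. With $E_{ij}$ the matrix units and $s>0$ a small constant, put
$$A=s(E_{00}-E_{11}),\qquad Y_j=s(E_{0j}+E_{j0}),\quad2\le j\le K+1.$$
Embed these matrices by (F2), and let $P$ be uniform on the $Y_j$. Let $D(Y)$ be the compression of $G(A,Y)-G(0,Y)$ to the coordinates $2,\dots,K+1$ of the first block.

*The response of the law.* The symmetric Baker–Campbell–Hausdorff formula gives
$$G(A,Y_j)=Y_j-A-\frac{\omega^2}{24}[A,[A,Y_j]]-\frac{\omega^2}{12}[Y_j,[Y_j,A]]+O(s^5).$$
In the first block, $G(A,Y_j)$ is supported on the coordinates $0,1,j$. Thus $D(Y_j)=\delta E_{jj}$, where $\delta=\omega^2s^3/6+O(s^5)$ does not depend on $j$ or $K$. Fix $s$ with $\delta\ne0$. Then
$$\int D\,\mathrm dP=\frac\delta KI_K.$$

*The response of a node.* Let $Y$ be any node, $Z=e^{\omega Y}$ and $Z_1=e^{-\omega A/2}Ze^{-\omega A/2}$. The embedded $A$ has rank at most $8$. So $Z_1-Z$ has rank at most $16$ and bounded nuclear norm.

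There are constants $b>0$ and $\kappa<1$ such that $T=I-Z/b$ and $T_1=I-Z_1/b$ have operator norm at most $\kappa$. For nodes in $B$ take $b=1$. For a larger noncompact ball take $b$ above both spectra. Then
$$\log Z_1-\log Z=-\sum_{m\ge1}\frac1m\sum_{l<m}T_1^l(T_1-T)T^{m-1-l}.$$
The terms with $m\le L$ have range in $\sum_{l<L}T_1^l\operatorname{ran}(T_1-T)$, of dimension at most $16L$. The remaining terms have total nuclear norm $O(\kappa^L)$.

*Comparison.* It follows that $\int D\,\mathrm dQ$ is the sum of a matrix of rank at most $K/2$ and a matrix of nuclear norm $O(W\kappa^L)\le|\delta|/4$. Choose an orthogonal projection $\Pi$ of rank $K/2$ that annihilates the first matrix. Then
$$\sqrt{K/2}\,\Big\|\int D\,\mathrm d(Q-P)\Big\|_F\ge\Big|\operatorname{tr}\Pi\int D\,\mathrm d(Q-P)\Big|\ge\frac{|\delta|}4.$$
The Frobenius norm on the left is at most $\|e(o)\|+\|e(\operatorname{Exp}_oA)\|$. □

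## C The sphere: the upper bound

### C.1 Reduction to unit vectors

Put $K(x)=x/|x|$ and $K(0)=0$. The tests in this appendix are
$$g_{z,v}(y)=\langle v,K(y-z)\rangle,\qquad|v|\le1.$$
The first lemma writes the remainder in the electrostatic decomposition of Anonymous (2027) as the field of a line charge.

**Lemma C.1.** *Let $e_0\perp\mathbb R^{d+1}$ be a unit vector and let $\Pi_x$ project onto $T_x\mathbb S^d$. There is a positive measure $\lambda$ of mass $\pi$ with*
$$\operatorname{Log}_xy=\Pi_x\Big(\pi K(y+x)-\int_0^\infty K(y+x-te_0)\,\mathrm d\lambda(t)\Big).$$
*Hence $\sup\|e\|\le2\pi\sup|(Q-P)g_{z,v}|$, with $z,v\in\mathbb R^{d+2}$.*

*Proof.* Both sides vanish at $y=\pm x$. Otherwise put $\delta=d(x,y)$ and $r=|x+y|=2\cos(\delta/2)$, so that $\operatorname{Log}_xy=(\delta/\sin\delta)\Pi_x(y+x)$. The elementary identity
$$\frac{\arccos t}{\sqrt{1-t^2}}=\int_0^{\pi/2}\frac{\mathrm d\phi}{1+t\cos\phi}\tag{8}$$
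at $t=r/2$ gives
$$\frac\delta{\sin\delta}=\frac\pi r-2\int_0^{\pi/2}\frac{\mathrm d\phi}{r+2\sec\phi}.$$
Finally, $1/(r+b)$ is the integral of $(r^2+t^2)^{-1/2}$ against the probability density $bt(b^2+t^2)^{-3/2}$ on $(0,\infty)$. □

**Lemma C.2.** *On any $n$ points of a Euclidean space the tests $g_{z,v}$ are tame. If $z,v$ range over a subspace of dimension $m\ge1$, they have a $C/n$-net of logarithmic size $O(m\log n)$.*

*Proof.* We use the classical Gaussian formula
$$g_{z,v}(y_i)=\sqrt{\pi/2}\ \mathbb E\big[\langle\gamma,v\rangle\operatorname{sign}\langle\gamma,y_i-z\rangle\big].$$
For fixed $\gamma$, order the points by $\langle\gamma,y_i\rangle$. The vector of signs is a signed sum of $O(\log n)$ indicators of dyadic intervals, and each index lies in $O(\log n)$ dyadic intervals. This gives a factorization in $L^2(\gamma;\ell^2)$ with both norms $O(\sqrt{\log n})$.

The signs of the polynomials $\langle v,y_i-z\rangle$ and $\langle v,y_i-z\rangle^2-(l/n)^2|y_i-z|^2$, $0\le l\le n$, determine all values to within $1/n$. A list of $M$ polynomials of bounded degree in $2m$ variables has at most $(CM)^{2m}$ sign patterns (Matoušek, 2002, §6.2). □

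Lemmas A.1, A.2(a) and A.5 now give the bound $\sqrt d/N$ up to logarithms, without moving any point. The bound $N^{-3/4}$ follows from Lemma A.5 and the next proposition.

### C.2 Halving at all scales

**Proposition C.3.** *For any $n$ points of a Euclidean space $E$, (7) holds for all tests $g_{z,v}$ with $a(n)=\eta$. Each new point lies in the span of the old ones and has the norm of one of them.*

The additional difficulty is that a tight cluster cannot be displaced: a test placed inside it would detect the move. We pair close points so that their corrections are as small as their separation.

*Proof.* Equal pairs can be halved exactly, so assume the points distinct. Enlarge $E$ if necessary, and put $\widehat E=E\oplus\operatorname{span}(e_1,e_2)$.

*Step 1 (the subspace).* Let $k=\lceil\sqrt n\rceil$. For $z\in\widehat E$, let $r(z)$ be the least radius of a closed ball about $z$ containing $k$ data points. This function is positive and $1$-Lipschitz. If $|y_i-z|<r(y_i)/2$, then $|y_i-z|<r(z)$. Hence
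$$\#\{i:|y_i-z|<r(y_i)/2\}<k.\tag{9}$$

Go through the closed balls $B(y_i,r(y_i))$ in increasing order of radius, keeping each one that is disjoint from those already kept. This is the density net of Chan et al. (2006). At most $k$ balls are kept, and each $y_i$ is within $2r(y_i)$ of a kept centre.

Let $V_0$ be the span of these centres. Add to it up to $k$ leading eigenvectors, with nonzero eigenvalue, of the covariance of the vectors $\Pi_{V_0^\perp}y_i/r(y_i)$. The resulting space $V$ has dimension at most $2k$ and lies in the span of the data. With primes as before,
$$|y_i''|\le2r(y_i),\qquad\Big\|\sum_i\frac{y_i''y_i''^\top}{r(y_i)^2}\Big\|_{\rm op}\le4\eta^2.\tag{10}$$

*Step 2 (blocks).* Call two points *close* if their distance is at most $1/100$ of the smaller of their radii. Repeatedly match the nearest close pair of unmatched points. The resulting pairs and the remaining single points are the *blocks*.

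Label a pair $y_j^+,y_j^-$ so that $|(y_j^+)''|\ge|(y_j^-)''|$. Label a single point $y_j^+$, and omit all terms involving $y_j^-$ for it. Put $r_j=r(y_j^+)$. Let $\ell_j=|y_j^+-y_j^-|$ for a pair and $\ell_j=r_j/100$ for a single point, and put $\beta_j=\ell_j/r_j$. A block is *short* if $\beta_j<1/n$. We claim that, for every $z$,
$$O(\log n)\text{ points }y\text{ in blocks that are not short satisfy }|y-z|\le\ell_j/100.\tag{11}$$

For such a point, $r_j$ is within a factor $2$ of $r(z)$. So $\ell_j$ lies in one of $O(\log n)$ dyadic ranges. Suppose two such points belong to different blocks, with lengths $\ell\le\ell'\le2\ell$. Their distance is at most $3\ell/100$, and they are close. They cannot both have remained single. But then they would have been matched to each other before either was matched to its actual partner. This proves (11).

Define
$$h_j=\frac{(y_j^+-y_j^-)''}{r_j},\qquad h_j^-=\frac{(y_j^-)''}{r_j},$$
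except that both are $0$ for short blocks. By (10), both families satisfy (2).

*Step 3 (expansion of a test).* For $\alpha=(z,v)$ choose orthonormal $w_1,w_2\perp V$ whose span contains $z''$ and $v''$. Replace $w_l$ by $e_l$ in $z,v$ to obtain $\zeta,\bar v$, and put $\bar g=g_{\zeta,\bar v}$. A superscript $e$ denotes the two $e_l$-coordinates. For $y\in E$, put $D=|y-\zeta|$ and
$$\xi=\big(\langle w_l,y\rangle/D\big)_{l=1,2},\qquad\theta=(\theta_1,\theta_2,\theta_3)=\big(\bar g(y),\ \zeta^e/D,\ \bar v^e\big),$$
with quotients set to $0$ when $D=0$. All these coordinates are tame by Lemma C.2. Since $|y-z|^2=D^2(1-2\langle\theta_2,\xi\rangle)$, for $D>0$ and $|\xi|\le1/4$ we have
$$g(y)=\Psi(\theta,\xi):=\frac{\theta_1+\langle\theta_3,\xi\rangle}{\sqrt{1-2\langle\theta_2,\xi\rangle}}=\bar g(y)+\sum_l\partial_{e_l}\bar g(y)\langle w_l,y\rangle+\Theta(\theta,\xi).\tag{12}$$

Call a block *exceptional for $\alpha$* if one of its points has $D<r(y)/2$ or $|\xi|>1/8$. By (10), the sum of $|\xi|^2$ over points with $D\ge r(y)/2$ is $O(\eta^2)$. Together with (9), this shows that $O(\eta^2)$ blocks are exceptional.

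*Step 4 (tame substitutes for the derivatives).* There are tame families $A^l,B^l$ such that, on blocks that are not exceptional,
$$r_j\partial_{e_l}\bar g(y_j^+)=A^l_{\alpha j}+O(1/n),\qquad r_j\partial_{e_l}\bar g(y_j^-)=A^l_{\alpha j}-\beta_jB^l_{\alpha j}+O(1/n).\tag{13}$$

To construct them, let $u_j$ be the unit vector from $y_j^+$ to $y_j^-$, arbitrary for a single point, and put
$$\phi(s,t)=\bar g\big(y_j^++\tfrac{r_j}{100}(se_l+tu_j)\big).$$
The numbers to be approximated by $A^l$ and $B^l$ are
$$100\,\partial_s\phi(0,0),\qquad\frac{100}{\beta_j}\big(\partial_s\phi(0,0)-\partial_s\phi(0,100\beta_j)\big).$$
Consider polynomials of degree $L=\lceil C\log n\rceil$ in each variable, with the supremum norm on $[-1,1]^2$. By Markov's polynomial inequality both functionals have norm $O(L^4)$ on this space. By Hahn–Banach and Carathéodory, each is a combination of $O(L^2)$ point evaluations with coefficients of $\ell^1$ norm $O(L^4)$.

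Define $A^l_{\alpha j},B^l_{\alpha j}$ by applying these combinations to $\phi$. The evaluation points and coefficients do not depend on $\alpha$, so Lemma C.2 gives tameness. On a block that is not exceptional, $\phi$ is analytic and bounded for complex $|s|,|t|\le2$. Its Taylor polynomial approximates it in $C^2([-1,1]^2)$ with error $O(e^{-cL})$. This proves (13).

*Step 5 (signs).* Define $H_{\alpha j}$ on every block by
$$g(y_j^+)-g(y_j^-)=\bar g(y_j^+)-\bar g(y_j^-)+\sum_l\big\langle w_l,A^l_{\alpha j}h_j+\beta_jB^l_{\alpha j}h_j^-\big\rangle+H_{\alpha j}.\tag{14}$$
Let $T$ concatenate the tame families $g,\bar g,\theta,\xi,A^l,B^l,\langle w_l,h_j\rangle,\langle w_l,h_j^-\rangle$. Compare two tests $\alpha,\alpha'$.

- On the $O(\eta^2)$ blocks exceptional for either test, (14) gives $|H_{\alpha j}-H_{\alpha'j}|\lessapprox\|T_\alpha-T_{\alpha'}\|_\infty$.
- On the other blocks, short ones included, (12) and (13) show that $H$ is the difference of the two remainders $\Theta$, up to $\widetilde O(1/n)$. There (6) applies.

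So the hypothesis of Lemma A.2(b) holds, and $\sup|\sum\epsilon_jH_{\alpha j}|$ is controlled by $\eta$. Lemmas C.2 and A.2(a) control $\sup|\sum\epsilon_j(\bar g(y_j^+)-\bar g(y_j^-))|$ by $\eta$. They control the sum of the signs of the single points by $1$.

Apply Lemma A.3 twice, taking unions over $l$, with $O_j$ the directions of $(y_j^\pm)''$:

- to $h_j$, with weights $1$ and families $(A^l,A^l)$, obtaining $\sigma_j$;
- to $h_j^-$, with weights $\beta_j$ and families $(B^l,\,2A^l-\beta_jB^l)$, obtaining $\tau_j$.

Choose the signs by Lemma A.1.

*Step 6 (moves).* Assign the shift $\sigma_j+\tau_j$ to $(y_j^+)''/r_j$ and the shift $-\tau_j$ to $(y_j^-)''/r_j$. By the labelling in Step 2, these satisfy the hypotheses of Lemma A.4 with groups of size one. Add each shift, restore the length, and leave the $V$-component fixed. This defines $\tilde y_j^\pm$, with the required span and norm.

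Restoring a length at most doubles a displacement. Hence (3) gives
$$|\tilde y_j^\pm-y_j^\pm|\lessapprox\ell_j/\eta,\tag{15}$$
and short blocks do not move. Keep $\tilde y_j^+$ if $\epsilon_j=1$, and keep $\tilde y_j^-$, if present, when $\epsilon_j=-1$. The number kept is $n/2+\widetilde O(1)$.

Put $\Delta_j^\pm=(\tilde y_j^\pm-y_j^\pm)/r_j$. We replace $g(\tilde y_j^\pm)-g(y_j^\pm)$ by
$$\sum_lA^l_{\alpha j}\langle w_l,\Delta_j^+\rangle\qquad\text{and}\qquad\sum_l(A^l_{\alpha j}-\beta_jB^l_{\alpha j})\langle w_l,\Delta_j^-\rangle,$$
respectively. The total absolute error is $\widetilde O(\eta)$, for the following reasons.

- On blocks that are not exceptional, $D$ and $\theta$ do not change and $|\xi|$ stays below $1/4$. Use (12), (13), (6) and the first bound in (5).
- On the $O(\eta^2)$ exceptional blocks, each linear expression is $\widetilde O(1/\eta)$. Also $|g(\tilde y)-g(y)|\le2|\tilde y-y|/|y-z|\lessapprox1/\eta$ by (15), except for the $O(\log n)$ points in (11). Each of those contributes at most $2$.

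By the second bound in (5), we may then replace $\Delta_j^+$ by $\sigma_j+\tau_j$ and $\Delta_j^-$ by $-\tau_j$. Dropping indices,
$$(1+\epsilon)A(\sigma+\tau)-(1-\epsilon)(A-\beta B)\tau=A\sigma+\beta B\tau+\epsilon A\sigma+\epsilon(2A-\beta B)\tau.$$
Add $\epsilon_j$ times (14), sum over blocks, and use Step 5. Up to $\widetilde O(\eta)$, the error in (7) is
$$\sum_l\Big\langle w_l,\sum_j\Big[A^l(\epsilon h+\sigma)+\beta B^l(\epsilon h^-+\tau)+\epsilon A^l\sigma+\epsilon(2A^l-\beta B^l)\tau\Big]_j\Big\rangle.$$
Each of the four sums is $\widetilde O(\eta)$ by (4). □

## D Lower bounds for positive rules

### D.1 A law whose low moments need many nodes

**Lemma D.1.** *For large $R$ there is a finitely supported law $P_R$ on the unit sphere of $\mathbb R^{2R}$ with the following property. Let $\mu$ be a nonnegative measure with at most $cR^2$ atoms in the unit ball. If*
$$\Big|\int\langle a,y\rangle^k\,\mathrm d(\mu-P_R)\Big|\le\varepsilon\qquad(|a|=1,\ k=2,3,4),$$
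*then $\varepsilon\gtrsim R^{-3/2}$.*

*Proof. A rigid matrix.* Let $H$ be a random $R\times R$ sign matrix. Fix a set $\Omega$ of $\lfloor c_0R^2\rfloor$ entries, with $c_0\le1/2$. Let $D(H)$ be the nuclear-norm distance from $H$ to the matrices supported on $\Omega$.

With probability at least $3/4$, the restriction of $H$ to $\Omega^c$ has operator norm $O(\sqrt R)$. Testing against this restriction shows that the median of $D$ is $\gtrsim R^{3/2}$. The function $D$ is convex and $\sqrt R$-Lipschitz. A convex $L$-Lipschitz function of independent signs deviates from its median by $t$ with probability at most $4e^{-ct^2/L^2}$ (Talagrand, 1995). Hence $D\gtrsim R^{3/2}$ outside an event of probability $4e^{-cR^2}$.

For small $c_0$ a union bound covers all $\Omega$. The all-ones matrix has nuclear norm $R$. So there is a zero-one matrix $M$ at nuclear distance $\gtrsim R^{3/2}$ from every matrix with at most $c_0R^2$ nonzero entries.

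*The law.* Rescale by $\sqrt2$. Let $P_R$ be uniform on the points $(e_b,e_c)\in\mathbb R^R\times\mathbb R^R$ with $M_{bc}=1$, and let $m\le R^2$ be their number.

For $|y|\le\sqrt2$, let $r(y)$ round each coordinate to $\{0,1\}$; it has at most $8$ ones. Apply $\chi(t)=3t^2-2t^3$ coordinatewise, and put
$$\Delta(y)=\sum_by_b^2(1-y_b)^2,\qquad A(y)=\chi(y)y^\top+y\chi(y)^\top-yy^\top.$$
Since $\chi'(0)=\chi'(1)=0$, we have $|y-r|^2+|\chi(y)-r|\lesssim\Delta$. The identity
$$A-rr^\top=(\chi-r)y^\top+y(\chi-r)^\top-(y-r)(y-r)^\top$$
gives $\|A-rr^\top\|_{\rm nuc}\lesssim\Delta$.

The polynomial $\Delta$ vanishes on $\operatorname{supp}P_R$, so $\int\Delta\,\mathrm d\mu\lesssim R\varepsilon$. By polarization, every row of $\int\chi(y)y^\top\mathrm d(\mu-P_R)$ and of $\int yy^\top\mathrm d(\mu-P_R)$ has length $O(\varepsilon)$. Using $\mu\ge0$, we obtain
$$\Big\|\int rr^\top\mathrm d(\mu-P_R)\Big\|_{\rm nuc}\lesssim R\varepsilon.$$
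The off-diagonal block of this matrix is $S-M/m$, where each atom contributes at most $16$ nonzero entries to $S$. For $c\le c_0/16$, rigidity gives $R\varepsilon\gtrsim R^{3/2}/m\ge R^{-1/2}$. □

### D.2 Proof of Theorem 3.1(d)

We use the following fact twice. If $\phi$ is analytic and $O(1)$ on $|s|\le2$, and $|\phi|\le\varepsilon$ on $[-1,1]$ with $\varepsilon\ge1/N$, then
$$|\phi^{(k)}(0)|\lessapprox\varepsilon\qquad(k\le4).\tag{16}$$
This follows by truncating the Taylor series at degree $C\log N$ and applying Markov's polynomial inequality.

Write $B=\{y\in\mathbb R^{p\times q}:\|y\|_F^2\le\tau\}$ and take $R=\lceil C\sqrt N\rceil$. Under $P$, the first row $y^1$ is $\sqrt\tau$ times a sample of $P_R$, and the other rows vanish. Let $Q$ be a positive rule in $B$, and put $\varepsilon=\max\{\sup_B\|e\|,1/N\}$. Choose a unit vector $u_0\in\mathbb R^q$ orthogonal to $\mathbb R^{2R}$ and to all rows of all nodes.

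*The nodes nearly lie in the first row.* Let $X_0$ have first row $\sqrt\tau u_0$ and other rows zero. The derivative of $G(\cdot,Y)$ at $0$ is $-k(\operatorname{ad}_Y^2)$, where
$$k(t)=\tfrac{\omega\sqrt t}2\coth\tfrac{\omega\sqrt t}2=1+\frac{\omega^2t}{12}+\cdots.$$
On matrices whose rows are multiples of $u_0$, the operator $\operatorname{ad}_Y^2$ is left multiplication by $yy^\top$. Applying (16) to $\langle X_0,\int G(sX_0,Y)\,\mathrm d(Q-P)\rangle$ gives
$$\Big|\int k(yy^\top)_{11}\,\mathrm d(Q-P)\Big|\lessapprox\varepsilon.$$
The spectrum of $yy^\top$ lies in $[0,\tau]$, so $\omega^2(k(\tau)-k(yy^\top)_{11})\gtrsim\tau-|y^1|^2$. The left side vanishes on $\operatorname{supp}P$. Hence $\int(\tau-|y^1|^2)\,\mathrm dQ\lessapprox\varepsilon$.

Form $Q'$ by deleting the other rows of each node and normalizing its first row to length $\sqrt\tau$. If the first row is zero, use a point of $\operatorname{supp}P$. For decision points supported in the first row, the loss is even in the deleted rows, and its second derivatives are bounded by B.1. It therefore changes by $O(\tau-|y^1|^2)$. So the potential of $Q'$ has oscillation $\lessapprox\varepsilon$ over these decision points.

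*The moments are small.* First-row matrices span a totally geodesic sphere or hyperbolic space. For first rows $\sqrt\tau u$ and $\sqrt\tau y$ with $u,y$ unit vectors, the law of cosines writes the loss as $\varphi(\langle u,y\rangle)$. Here $\varphi(t)$ is a nonzero multiple of $\arccos^2(a_0+a_1t)$, continued analytically past $1$, with constants $a_0$ near $1$ and $a_1\ne0$ small. By (8), $\varphi^{(k)}(0)\ne0$ for all $k\ge1$.

Take $u=sa+\sqrt{1-s^2}\,u_0$ with $a\in\mathbb R^{2R}$ a unit vector. The potential becomes $\int\varphi(s\langle a,y\rangle)\,\mathrm d(Q'-P)$, which vanishes at $s=0$. By (16), the moments of orders $2,3,4$ have error $\lessapprox\varepsilon$. Project the nodes onto $\mathbb R^{2R}$ and apply Lemma D.1. This gives $R^{-3/2}\lessapprox\varepsilon$, which is the claim for large $N$. Smaller $N$ follow by taking the constant in $q\ge CpN$ large and using monotonicity of $\mathcal E_N$. □

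### D.3 The lower bound in Theorem 4.1

**Lemma D.2.** *Let $\Lambda$ be a finite combination of point evaluations and one first derivative on $\mathbb S^d$, with $|\Lambda h|\lesssim N\|h\|_{C^1}$. Suppose that $d\ge C\log N$, that $\varepsilon\ge1/N$, and that $|\Lambda(|\cdot-z|)|\le\varepsilon$ wherever this is defined. Then $|\Lambda(\langle a,\cdot\rangle^k)|\lessapprox\varepsilon$ for unit $a$ and $k\le4$.*

*Proof.* Let $G_l$ be the Gegenbauer polynomials of $\mathbb S^d$ with $G_l(1)=1$; the facts used below are in Dai & Xu (2013). Each $t^k$ is a convex combination of $G_0,\dots,G_k$. So $\varphi(t)=\sqrt{2-2t}=\sum c_lG_l(t)$ with $\sum|c_l|\le2\sqrt2$.

Put $m_l=\Lambda(G_l(\langle a,\cdot\rangle))$. Bernstein's inequality gives $|m_l|\lesssim N(1+l)$. By the product formula, the average of $\Lambda(|\cdot-z|)$ over $\langle a,z\rangle=s$ is
$$\sum_lc_lm_lG_l(s),\qquad|s|\le\tfrac12.$$
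The next estimate justifies applying $\Lambda$ term by term.

We have $G_l(s)=\mathbb E(s+i\sqrt{1-s^2}\,\xi)^l$, where $\xi$ has density proportional to $(1-\xi^2)^{(d-3)/2}$. For $|s|\le1/2$, the squared modulus of the base is at most $1-\frac34(1-\xi^2)$. Splitting at $|\xi|=1/2$ gives
$$\sum_{l>L}(1+l)|G_l(s)|\lesssim e^{-cL}+\mathbb E\big[(1-\xi^2)^{-2};\,|\xi|>\tfrac12\big]\lesssim e^{-cL}+e^{-cd}.$$
For a suitable $L=O(\log N)$, the polynomial $T=\sum_{l\le L}c_lm_lG_l$ is therefore at most $2\varepsilon$ in modulus on $[-\frac12,\frac12]$. Its first four derivatives are $\widetilde O(\varepsilon)$ there, and at most $C^L\varepsilon$ on $[-1,1]$.

Let $\nu_k$ be the probability measure with density proportional to $(1-s^2)^{d/2-1+k}$. Orthogonality of the $G_l^{(k)}$ and Rodrigues' formula give
$$\int T^{(k)}\,\mathrm d\nu_k=c_km_kG_k^{(k)}=m_k\int\varphi^{(k)}\,\mathrm d\nu_k.$$
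The left side is $\widetilde O(\varepsilon)$, because $\nu_k(|s|>\frac12)\lesssim e^{-cd}$ and $d$ is a large multiple of $L$. The last integral is bounded away from zero, because $\varphi^{(k)}$ has constant sign and is bounded away from zero on $[-\frac12,\frac12]$. Thus $|m_k|\lessapprox\varepsilon$ for $k\le4$. □

Write $\mathcal E=\mathcal E_N(\mathbb S^d)$.

*The floor.* We adapt the single-node argument of Anonymous (2027). If $P$ has $2N$ equal atoms, one of them is not a node, and the field jumps by $\pi/N$ across its antipode. Hence $\mathcal E\ge\pi/(2N)$. This proves the bound when $d\le C\log N$ or $N$ is bounded. Otherwise put
$$R=\lfloor\min\{d/2,\sqrt N\}\rfloor,\qquad J=\lceil N/(cR^2)\rceil,$$
with $c$ from Lemma D.1.

*Many small copies.* Fix $J$ points of $\mathbb S^d$ with disjoint neighbourhoods. In normal coordinates at each, place a copy of $P_R$ of mass $1/J$, scaled by $h$. Choose a positive rule with field at most $2\mathcal E$, and let $h\to0$.

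Along a subsequence, one fixed neighbourhood, with centre $o_1$, contains at most $cR^2$ nodes. We may also assume that the weights and nodes converge. For nodes tending to $o_1$, we may assume that the rescaled coordinates either converge or tend to infinity with a limiting direction.

Evaluate the field at $x=-\operatorname{Exp}_{o_1}(hz)$. A point with limiting rescaled coordinate $y\ne z$ has $\operatorname{Log}_x\to\pi K(y-z)$. All other points give limits independent of $z$. After multiplication by $J/\pi$, we obtain a nonnegative measure $\mu$ on $\mathbb R^d$, with at most $cR^2$ atoms and mass at most $J$, and a vector $|b|\le2J$, such that
$$\Big|\int K(y-z)\,\mathrm d(\mu-P_R)(y)+b\Big|\le J\mathcal E$$
away from the atoms. Integrating this gradient bound,
$$u(z):=\int(|y-z|-|y|)\,\mathrm d(\mu-P_R)(y)-\langle b,z\rangle\quad\text{satisfies}\quad|u(z)|\le J\mathcal E|z|.$$

*Back to a sphere.* Put $[y]=\sqrt{1+|y|^2}$, and let $\hat y=(2y,|y|^2-1)/[y]^2$ be inverse stereographic projection, with pole $o_\infty$. Then $|\hat y-\hat z|=2|y-z|/([y][z])$ and $|o_\infty-\hat z|=2/[z]$. Define
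$$\Lambda\psi=\tfrac12\int\big([y]\psi(\hat y)-|y|\psi(o_\infty)\big)\,\mathrm d(\mu-P_R)(y)+\langle b,\nabla\psi(o_\infty)\rangle.$$
This functional has norm $O(J)=O(N)$ on $C^1$, and $\Lambda(|\cdot-\hat z|)=u(z)/[z]$. So Lemma D.2 applies with $\varepsilon=J\mathcal E$.

For $a\in\mathbb R^{2R}$ and $k\ge2$, the function $\langle a,\cdot\rangle^k$ and its gradient vanish at the pole. The projection fixes $\operatorname{supp}P_R$, where $[y]=\sqrt2$. Hence
$$\sqrt2\,\Lambda(\langle a,\cdot\rangle^k)=\int\langle a,y\rangle^k\,\mathrm d(\mu'-P_R)$$
for a nonnegative measure $\mu'$ with at most $cR^2$ atoms in the unit ball of $\mathbb R^{2R}$. Lemma D.1 gives $R^{-3/2}\lessapprox J\mathcal E$. Since $J\lesssim N/R^2$, we conclude that $\sqrt R/N\lessapprox\mathcal E$. □

### D.4 Proof of Proposition 4.2

Let $P$ have a density supported within distance $0.1$ of a point $y_0$. Its Fréchet functional is differentiable, because every cut locus has measure zero. For a positive rule put $\varepsilon=\sup\|e\|$. The potential $\Phi$ is then $\varepsilon$-Lipschitz.

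Represent points by unit vectors. Since $d\ge N+1$, there is $x$ orthogonal to $y_0$ and to all the nodes. Put $x_t=x\cos t+y_0\sin t$ and $S=\sum w_i|\langle y_0,y_i\rangle|$. The loss is $\frac12\arccos^2|\langle x,y\rangle|$, so
$$\Phi(x_t)+\Phi(x_{-t})-2\Phi(x)=-\pi S|t|+o(t).$$
Hence $\pi S\le2\varepsilon$. The inequality $\frac12\arccos^2t\ge\pi^2/8-\pi t/2$ on $[0,1]$ now gives
$$\Phi(y_0)\ge\pi^2/8-\varepsilon-0.005.$$
By homogeneity, $\Phi$ has mean zero over $\mathbb{RP}^d$, which has diameter $\pi/2$. Thus $\Phi(y_0)\le\pi\varepsilon/2$. Together these give $\varepsilon\ge(\pi^2/8-0.005)/(1+\pi/2)>0.4$. □
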